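\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\eps}{\varepsilon}

\title[Principal curves can fail to exist]{Principal curves can fail to exist for analytic log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hastie and Stuetzle defined a principal curve as a smooth curve on which every point is the mean of the data projecting to it, and asked which distributions have one. We show that positivity, analyticity and strong log-concavity together are not enough: there are entire densities on the plane, arbitrarily close to the standard Gaussian, with no principal curve. A second counter-example lives on a bounded domain in any dimension and has no smooth principal manifold of any dimension. In both settings non-existence is generic.
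\end{abstract}

\maketitle

\smallskip
\noindent \textbf{Keywords.} principal curves, self-consistency, manifold learning, metric entropy

\section{Introduction}

Summarizing a distribution by a curve through its middle is one of the oldest tasks in manifold learning. The classical formulation is due to Hastie and Stuetzle~\cite{HS89}. Let $X$ be a random vector in $\R^d$, and let $\pi_\Gamma$ be the nearest-point projection onto a curve $\Gamma$. The curve is \emph{self-consistent} if
\begin{equation}\label{eqn:SC}
\mathbb{E}\left[X\mid \pi_\Gamma(X)\right]=\pi_\Gamma(X)\quad\text{almost surely}.\tag{SC}
\end{equation}
It is a \emph{principal curve} if, in addition, it is $C^\infty$, does not intersect itself, and has finite length in every ball. A straight principal curve is a principal component, and the finite sets satisfying~\eqref{eqn:SC} are the fixed points of $k$-means~\cite{TF96}.

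Hastie and Stuetzle asked for which distributions such a curve exists, and gave examples only under symmetry. Duchamp and Stuetzle~\cite{DS96a,DS96b} derived a differential equation for planar principal curves, found solutions for particular densities, and showed that principal curves are saddle points of the mean squared distance. Existence therefore cannot be obtained by minimizing that distance. The differential equation was extended to $\R^d$ in~\cite{BBGS21}. The lack of an existence theorem led K\'egl, Krzy\.zak, Linder and Zeger~\cite{KKLZ00} to minimize under a length constraint instead. Their curves always exist, but are not self-consistent when the constraint is active~\cite{DF20}. Other work, including the most recent, also changes the definition~\cite{T92,OE11,WAKKS25,MP26}. These papers leave open whether every well-behaved distribution has a principal curve in the original sense.

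We answer this question in the negative with two counter-examples.
\begin{itemize}
\item[--] For every $\kappa>0$ there is a positive probability density $\rho$ on $\R^2$ that extends to an entire function, satisfies
\[
(1-\kappa)I\preceq-\nabla^2\log\rho\preceq(1+\kappa)I\,,
\]
and has no principal curve, open or closed, even of class $C^{11}$ (Theorem~\ref{thm:plane}).
\item[--] For every $d\ge2$ there is a real-analytic, strongly log-concave density on the open unit ball of $\R^d$ with no smooth principal curve, surface, or manifold of any dimension between $1$ and $d-1$ (Theorem~\ref{thm:domain}).
\end{itemize}
In both cases a generic small perturbation of a fixed density has this property. No bound is assumed on the length, curvature or number of turns of the curves that are excluded.

The obstruction can be guessed from the equation of Duchamp and Stuetzle. At a point $y$ of a planar curve with unit normal $\nu$, condition~\eqref{eqn:SC} says that the curvature equals
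\[
\int t\,\rho(y+t\nu)\rd t\ \Big/\int t^2\rho(y+t\nu)\rd t\,,
\]
where both integrals run over the points that project to $y$. If this set is a half-line, the integrals need not depend smoothly on $y$, even when $\rho$ is analytic. Two difficulties separate this observation from a proof. First, a curve could spiral or wander so that only a bounded segment projects to each of its points. We rule this out with a monotonicity formula, which determines the shape of self-consistent sets at infinity. Second, the limits of integration depend on other parts of the curve in a non-smooth way, and this could cancel the roughness of the integrals. We rule this out by counting: there are too few smooth curves to accommodate all perturbations of the density.

Comparing the metric entropies of two smoothness classes is a classical way to prove that something cannot be represented. It goes back to the work of Vitushkin, Kolmogorov and Tikhomirov on superpositions~\cite{V54,KT59}. It applies here because the projection depends H\"older continuously on the set, a fact due to Chazal, Cohen-Steiner and M\'erigot~\cite{CCM10}.

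Section~\ref{sec:prelim} fixes the definitions and proves two estimates on projections. Section~\ref{sec:counter} presents the two examples and then the genericity statement on which both rely.

\section{Basics and notations for principal curves}\label{sec:prelim}

\subsection{Basic notations}
We write $\gamma$ for the standard Gaussian density and $B(x,t)$ for the open ball. The letters $c$ and $C$ denote positive constants that may change from line to line. For a nonempty closed set $\Gamma\subset\R^d$, put
\[
u_\Gamma(x)=\tfrac12\dist(x,\Gamma)^2\,,\qquad
\varphi_\Gamma(x)=\tfrac12|x|^2-u_\Gamma(x)=\max_{y\in\Gamma}\left(x\cdot y-\tfrac12|y|^2\right).
\]
The function $\varphi_\Gamma$ is convex, and each point of $\Gamma$ nearest to $x$ is a subgradient at $x$. Hence almost every $x$ has a unique nearest point, and
\[
\pi_\Gamma=\nabla\varphi_\Gamma\,,\qquad v_\Gamma(x):=x-\pi_\Gamma(x)=\nabla u_\Gamma(x)\qquad\text{almost everywhere}.
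\]
The \emph{fiber} $F_\Gamma(y)$ is the set of points that have $y$ as a nearest point. We drop the subscript when the set is clear.

All densities below satisfy $\rho\le C\gamma$. Condition~\eqref{eqn:SC} is equivalent to
\begin{equation}\label{eqn:weak}
\int g(\pi_\Gamma(x))\,v_\Gamma(x)\,\rho(x)\rd x=0\qquad\text{for all bounded Borel }g:\R^d\to\R\,.
\end{equation}
This does not depend on the normalization of $\rho$, so we omit normalizing constants. Since $|\pi_\Gamma(x)|\le2|x|+\dist(0,\Gamma)$, dominated convergence extends~\eqref{eqn:weak} to all Borel $g$ of at most exponential growth.

A \emph{principal manifold of class $C^r$} is a nonempty closed set that satisfies~\eqref{eqn:weak} and is an embedded $C^r$ submanifold, with or without boundary, of some dimension $1\le m\le d-1$. A \emph{principal curve of class $C^r$} is a connected one with $m=1$. This includes the curves of~\cite{HS89}, because an injective unit-speed curve on a closed interval, with finite length in every ball, is a proper embedding. It also includes loops.

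Every principal manifold satisfies
\begin{equation}\label{eqn:orth}
v_\Gamma(x)\perp T_{\pi_\Gamma(x)}\Gamma\qquad\text{for $\rho$-almost every }x\,.
\end{equation}
This is clear when $\pi_\Gamma(x)$ is an interior point. At a boundary point, $v_\Gamma$ is orthogonal to $\partial\Gamma$ and has a nonpositive component along the inward conormal. By~\eqref{eqn:weak} this component has integral zero over $\pi_\Gamma^{-1}(\partial\Gamma)$, so it vanishes almost everywhere.

In particular, if $\rho>0$ on $\R^d$, a principal curve of class $C^2$ has no endpoint. Indeed, a small open cone beyond an endpoint would project to it and violate~\eqref{eqn:orth}.

\subsection{Two estimates for the projection}
The first estimate is a pointwise form of one in~\cite{F59}, and the second is a weighted form of the stability theorem in~\cite{CCM10}. We include the short proofs.

\begin{lemma}\label{lem:proj}
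\begin{itemize}
\item[(i)] Let $z\in F_\Gamma(y)$, $0<\tau\le1$ and $x=z-\tau(z-y)$. If $x'\in F_\Gamma(y')$, then $|y'-y|\le2|x'-x|/\tau$.
\item[(ii)] Let $\Lambda,\Lambda'\subset\overline{B(0,M)}$ be nonempty compact sets at Hausdorff distance at most $\delta$. Then $\int|\pi_\Lambda-\pi_{\Lambda'}|^2\gamma\rd x\le C\delta$, where $C$ depends only on $M$ and $d$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) From $|z-y|\le|z-y'|$ we get $2(z-y)\cdot(y'-y)\le|y'-y|^2$. From $|x'-y'|\le|x'-y|$ and $x-y=(1-\tau)(z-y)$ we then get
\[
|y'-y|^2\le2(x'-y)\cdot(y'-y)\le(1-\tau)|y'-y|^2+2|x'-x|\,|y'-y|\,.
\]

(ii) The functions $\varphi=\varphi_\Lambda$ and $\varphi'=\varphi_{\Lambda'}$ are convex and $M$-Lipschitz. Their difference $\psi$ satisfies $|\psi|\le\delta(|x|+M)$, and hence $|\psi|\le C\delta(1+|x|^2)$. Mollification preserves convexity, the Lipschitz constant and the last bound, so by Fatou's lemma we may assume that both functions are smooth. Since $|\Delta\psi|\le\Delta\varphi+\Delta\varphi'$,
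\[
\int|\nabla\psi|^2\gamma=\int\psi\,(x\cdot\nabla\psi-\Delta\psi)\,\gamma
\le C\delta+C\delta\int(1+|x|^2)\,\gamma\,(\Delta\varphi+\Delta\varphi')\,.
\]
One more integration by parts bounds the last integral by a constant.
\end{proof}

\subsection{Perturbations of a density}
Let $\rho_0$ be a density on an open set $\Omega\subset\R^d$, extended by zero. Throughout, we fix an integer $k\ge2$ and set
\[
r=2k+2d+3\,,\qquad\rho_h=(1+h)\rho_0\,,\qquad
\|h\|=\max_{|\alpha|\le k}\ \sup_{x\in\Omega}e^{|x|^2}|\partial^\alpha h(x)|\,.
\]
Let $\mathcal B$ be the Banach space of real $C^k$ functions on $\Omega$ with $\|h\|<\infty$. Let $\mathcal A$ consist of those $h\in\mathcal B$ that extend holomorphically to
\[
\Omega_{\mathbb C}=\{z\in\mathbb C^d:\ \operatorname{Re}z\in\Omega,\ |\operatorname{Im}z|<\dist(\operatorname{Re}z,\partial\Omega)\}\,.
\]
When $\Omega=\R^d$, these are entire functions. The norm $\|\cdot\|$ and the supremum norms on compact subsets of $\Omega_{\mathbb C}$ make $\mathcal A$ a Fr\'echet space.

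A property holds for \emph{generic $h$ with $\|h\|<c$} if, in each of the two spaces $\mathcal A$ and $\mathcal B$, it holds on a countable intersection of open dense subsets of $\{\|h\|<c\}$. By Baire's theorem it then holds for analytic $h$ of arbitrarily small norm.

\section{Counter-examples}\label{sec:counter}

We work in two settings.
\begin{itemize}
\item[--] \emph{Example 1:} $\Omega=\R^2$ and $\rho_0=\gamma$.
\item[--] \emph{Example 2:} $\Omega\subset\R^d$ is bounded and open, $d\ge2$, and $\rho_0$ lies between two positive constants on $\Omega$.
\end{itemize}
In subsection~\ref{sec:examples} we show that a principal curve (in Example~2, a principal manifold) contains a compact piece that is almost self-consistent and has many fibers reaching the outskirts of $\Omega$. We call such a piece a witness. In subsection~\ref{sec:generic} we show that a generic density has no witness.

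To define witnesses, let $0<\eps<1/3$ and put
\[
\ell=\log(1/\eps)\,,\qquad R=(\log\ell)^{1/4}\,,\qquad\eta=\eps^{k+d+1/8}\,.
\]
The outskirts $K_\eps$ and a window size $w$ are given by
\begin{align*}
K_\eps&=\{x:\ R\le|x|\le3R\}\,,&w&=\ell^{-2}&&\text{in Example 1},\\
K_\eps&=\{x\in\Omega:\ \tfrac1{2\ell}\le\dist(x,\partial\Omega)\le\tfrac3\ell\}\,,&w&=\infty&&\text{in Example 2}.
\end{align*}
For an integer $M$, let $\mathcal C^m_M$ be the family of sets $\Lambda=\bigcup_{i=1}^Mf_i([0,1]^m)$, where the $f_i$ are $C^r$ maps into $\R^d$ whose partial derivatives of orders $0,\dots,r$ have Euclidean norm at most $M$. These families increase with $M$.

For $\Lambda\in\mathcal C^m_M$ and $y_0\in\Lambda$, we call $(\Lambda,y_0)$ \emph{$\eps$-rich} if there are $J\ge\eps^{-m}\ell^{-d-1}$ pairs of points $x_j\in K_\eps$ and $y_j\in\Lambda\cap B(y_0,w)$, $1\le j\le J$, such that
\begin{itemize}
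\item[(R1)] $|x_j-y_j|\ge\ell^{-d-2}$, and $|y_i-y_j|\ge3\eps$ for $1\le i<j\le J$;
\item[(R2)] for each $x\in B(x_j,\eps\ell^{-3})$, all points of $\Lambda$ nearest to $x$ lie within $\eps$ of $y_j$.
\end{itemize}
With $\chi(z)=\min\{1,(2-|z|)_+\}$, we measure the failure of self-consistency at scale $\eps$ by
\begin{gather*}
S_h(\Lambda,y)=\int\chi\Big(\frac{\pi_\Lambda(x)-y}{\eps}\Big)\,v_\Lambda(x)\,\rho_h(x)\rd x\,,\\
\Res_\eps(h;\Lambda,y_0)=\sup_{y\in B(y_0,2w)}|S_h(\Lambda,y)|\,.
\end{gather*}
A \emph{witness for $h$} is a pair $(\Lambda,y_0)$, with $y_0\in\Lambda\in\mathcal C^m_M$ for some $M$ and some $1\le m\le d-1$, such that for all sufficiently small $\eps$
\[
(\Lambda,y_0)\text{ is $\eps$-rich}\qquad\text{and}\qquad\Res_\eps(h;\Lambda,y_0)\le\eta\,.
\]
In what follows, constants never depend on $\eps$.

\subsection{Examples}\label{sec:examples}

\subsubsection*{Example 1: Non-existence due to fibers that reach infinity}
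Here $\Omega=\R^2$, $\rho_0=\gamma$ and $r=2k+7$. Every line through the origin is a principal curve of $\rho_0$. We first show that principal curves of nearby densities cannot wander.

\begin{proposition}\label{prop:plane}
There is a universal constant $c_0\in(0,1/2]$ with the following property. If $\|h\|<c_0$ and $\Gamma$ is a principal curve of $\rho_h$ of class $C^r$, then:
\begin{itemize}
\item[(i)] $\Gamma$ touches a supporting line. That is, there are $y_0\in\Gamma$ and a unit vector $\nu_0$ with $\nu_0\cdot(z-y_0)\le0$ for all $z\in\Gamma$.
\item[(ii)] $h$ has a witness.
\end{itemize}
\end{proposition}

Our first theorem follows.

\begin{theorem}\label{thm:plane}
For generic $h$ with $\|h\|<c_0$, the density $(1+h)\gamma$ on $\R^2$ has no principal curve of class $C^{2k+7}$. In particular, for every $\kappa>0$ there is a positive probability density $\rho$ on $\R^2$ that extends to an entire function, satisfies $(1-\kappa)I\preceq-\nabla^2\log\rho\preceq(1+\kappa)I$, and has no principal curve of class $C^{11}$.
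\end{theorem}

\begin{proof}
By Proposition~\ref{prop:generic} below, a generic $h$ has no witness. The first claim thus follows from Proposition~\ref{prop:plane}(ii). For the second, take $k=2$ and a generic $h\in\mathcal A$ of small norm, and note that $-\nabla^2\log\rho_h=I-\nabla^2\log(1+h)=I+O(\|h\|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}(i)]
The claim is obvious if $\Gamma$ is compact. Otherwise, since $\Gamma$ has no endpoint, it is the image of a proper embedding of $\R$ and has two ends. Let $\Sigma$ be the set of limits of $y/|y|$ as $|y|\to\infty$ in $\Gamma$. We will determine the shape of $\Gamma$ along each direction in $\Sigma$.

\smallskip
\emph{Step 1: a monotonicity formula.}
For $a\in\R^2$ write $\gamma_a=\gamma(\cdot-a)$, and set
\[
U(a)=\int u\,\gamma_a\,,\qquad D(a)=\int G(a\cdot v)\,(1+h)\,\gamma_a\,,\qquad G(s)=s(1-e^{-s})\ge0\,.
\]
Then $U(0)>0$ and $\nabla U(a)=\int v\,\gamma_a$. Apply~\eqref{eqn:weak} to the function $g(y)e^{a\cdot y}$, and use the identity $\gamma\,e^{a\cdot\pi}=e^{|a|^2/2}\gamma_a\,e^{-a\cdot v}$. This gives
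\begin{equation}\label{eqn:tilt}
\int g(\pi)\,v\,e^{-a\cdot v}\,(1+h)\,\gamma_a=0\qquad\text{for all bounded Borel }g\,.
\end{equation}
Taking $g=1$ shows that $D(a)=\int(a\cdot v)(1+h)\gamma_a$. Since $v=\nabla u$, an integration by parts yields
\begin{equation}\label{eqn:mono}
a\cdot\nabla U(a)=D(a)+\int u\;a\cdot\nabla(h\gamma_a)\,.
\end{equation}
For $h=0$, this says that $U$ is nondecreasing along every ray from the origin. For general $h$, the inequality $|x|^2+|x-a|^2\ge|a|^2/2$ gives
\[
|\nabla(h\gamma_a)(x)|\le C\|h\|\,(1+|x-a|)\,e^{-|x|^2}\gamma_a(x)\le C\|h\|\,e^{-|a|^2/8}\gamma(x)
\]
with universal constants. The last term of~\eqref{eqn:mono} is therefore bounded in absolute value by $C\|h\|\,|a|\,e^{-|a|^2/8}U(0)$. Choose $c_0\le1/2$ so that $Cc_0\int_0^\infty e^{-t^2/8}\rd t\le1/2$. For every unit vector $\theta$ and $0\le t_1\le t_2$, we obtain
\begin{equation}\label{eqn:mono_int}
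\Big|U(t_2\theta)-U(t_1\theta)-\int_{t_1}^{t_2}D(t\theta)\,\frac{\mathrm{d}t}{t}\Big|\le\frac{U(0)}2\,.
\end{equation}

If $y\in\Gamma$, then $U(y)\le\frac12\int|x-y|^2\gamma_y=1$. By~\eqref{eqn:mono_int}, $U\le1+U(0)/2$ on the segment from $0$ to $y$. By continuity, the same bound holds on the whole ray in any direction $\theta\in\Sigma$. Using~\eqref{eqn:mono_int} again, for $\theta\in\Sigma$ we have
\begin{equation}\label{eqn:ray}
\frac{U(0)}2\le U(t\theta)\le1+\frac{U(0)}2\quad\text{for all }t\ge0\,,\qquad\int_1^\infty D(t\theta)\,\frac{\mathrm{d}t}{t}<\infty\,.
\end{equation}

\smallskip
\emph{Step 2: limits along a ray are unions of parallel lines.}
Fix $\theta\in\Sigma$ and use orthonormal coordinates in which $\theta=(1,0)$. Put $u^t=u(\cdot+t\theta)$ and $v^t=(v^t_1,v^t_2)=\nabla u^t$. Integrating $u^t(0)\le2u^t(x)+|x|^2$ against $\gamma$ and using~\eqref{eqn:ray} shows that $u^t(0)$ is bounded. Hence $|v^t(x)|\le C+|x|$ for all $t\ge0$, and the family $(u^t)$ is precompact for locally uniform convergence. A locally uniform limit of distance functions is the distance function of its zero set. So every limit point of $u^t$ as $t\to\infty$ has the form $u_{\Gamma'}$ for a nonempty closed set $\Gamma'$. The lower bound in~\eqref{eqn:ray} implies that $\Gamma'\ne\R^2$.

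For each $\kappa>0$ we have $|s|\le\kappa+G(s)/(1-e^{-\kappa})$. Apply this with $s=tv^t_1$ and recall that $1+h\ge1/2$. For $t_1,t_2\in[T,2T]$ we get
\[
\int|u^{t_2}-u^{t_1}|\,\gamma\le\int_T^{2T}\!\!\int|t\,v_1^t|\,\gamma\rd x\,\frac{\mathrm{d}t}{t}
\le\kappa\log2+\frac2{1-e^{-\kappa}}\int_T^{2T}D(t\theta)\,\frac{\mathrm{d}t}{t}\,.
\]
By~\eqref{eqn:ray}, the left side tends to zero as $T\to\infty$, uniformly in $t_1$ and $t_2$.

Consequently, if $t_n\to\infty$ and $u^{t_n}\to u_{\Gamma'}$, we may replace $t_n$ by any point of $[t_n,2t_n]$ without changing the limit. Replacing $t_n$ by $t_n+s$ for fixed $s>0$ shows that $\Gamma'=\R\times Q$, where $Q\ne\R$ is closed and nonempty. By~\eqref{eqn:ray}, we may also choose $t_n$ so that $D(t_n\theta)\to0$.

\smallskip
\emph{Step 3: the set $Q$ is self-consistent for the one-dimensional Gaussian.}
With this choice of $t_n$, let $s_n=t_nv_1^{t_n}$. Then $\int G(s_n)\gamma\le2D(t_n\theta)\to0$, so $s_n\to0$ in $\gamma$-measure. We claim that
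\begin{equation}\label{eqn:untilt}
\int(1+|x|)\,|1-e^{-s_n}|\,\gamma\rd x\longrightarrow0\,.
\end{equation}
Where $|s_n|\ge1+|x|$, the integrand is at most $G(s_n)\gamma$. Elsewhere it is at most $(1+|x|)e^{1+|x|}\gamma$, and dominated convergence applies. This proves~\eqref{eqn:untilt}.

Now take the second component of~\eqref{eqn:tilt} with $a=t_n\theta$, and with $g$ a bounded continuous function of the second coordinate. After a translation it reads
\[
\int g(x_2-v_2^{t_n})\,v_2^{t_n}\,e^{-s_n}\,\big(1+h(x+t_n\theta)\big)\,\gamma(x)\rd x=0\,.
\]
Gradients of convergent convex functions converge almost everywhere, so $v_2^{t_n}(x)\to v_Q(x_2)$ almost everywhere. Using~\eqref{eqn:untilt}, the bound $|v^{t}|\le C+|x|$ and the decay of $h$, we pass to the limit and find $\int_\R g(\pi_Q)\,v_Q\,\gamma=0$. Continuous functions determine finite signed measures, so this holds for all bounded Borel $g$.

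\smallskip
\emph{Step 4: the set $Q$ is finite and does not depend on the sequence.}
Let $q\in Q$ be an endpoint of a component of $\R\setminus Q$. Its fiber is an interval with endpoints $q-\alpha$ and $q+\beta$, where $\alpha,\beta\in[0,\infty]$ are not both zero. Testing with the indicator of $\{q\}$ gives
\begin{equation}\label{eqn:lloyd}
\int_0^\alpha t\,e^{qt-t^2/2}\rd t=\int_0^\beta t\,e^{-qt-t^2/2}\rd t\,.
\end{equation}
So both $\alpha$ and $\beta$ are positive. If $\beta<\infty$, the next point of $Q$ is $q+2\beta$, and the same reasoning applies to it. Suppose this produces an infinite sequence $q_0<q_1<\cdots$, and let $\beta_j=(q_{j+1}-q_j)/2$. Then~\eqref{eqn:lloyd} holds at $q_j$ with $(\alpha,\beta)=(\beta_{j-1},\beta_j)$.
\begin{itemize}
\item[--] If $(q_j)$ is bounded, then $\sum\beta_j<\infty$, and~\eqref{eqn:lloyd} gives $|\log\beta_j-\log\beta_{j-1}|\le C(\beta_{j-1}+\beta_j)$. So $\log\beta_j$ has a finite limit, which contradicts $\beta_j\to0$.
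\item[--] If $q_j\to\infty$, then~\eqref{eqn:lloyd} gives $\beta_j>\beta_{j-1}$ once $q_j>0$. The left side of~\eqref{eqn:lloyd} then stays bounded away from zero, while the right side is at most $q_j^{-2}$. This is again a contradiction.
\end{itemize}
The sequence therefore stops, at the largest point of $Q$. The same holds to the left, so $Q$ is finite.

We now use the uniqueness theorem for scalar quantizers: for a log-concave density on $\R$ and each $n$, there is exactly one set of $n$ points each of which is the conditional mean of its Voronoi cell (\cite{K83}; see~\cite[Theorem 5.1]{GL00}). Thus $u^t$ has at most countably many limit points as $t\to\infty$. The set of limit points of a precompact continuous path in a metric space is connected, so here it is a single point. We conclude that there is a finite self-consistent set $Q_\theta$ such that
\begin{equation}\label{eqn:lines}
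\dist\big((t,x_2),\Gamma\big)\longrightarrow\dist(x_2,Q_\theta)\quad\text{as }t\to\infty,\text{ locally uniformly in }x_2\,.
\end{equation}

\smallskip
\emph{Step 5: counting ends.}
Let $q\in Q_\theta$, and take $\kappa>0$ such that no other point of $Q_\theta$ is within $2\kappa$ of $q$. By~\eqref{eqn:lines}, for large $T$ the curve misses the two long sides of the half-strip $\{x_1>T,\ |x_2-q|<\kappa\}$, and it has points arbitrarily far out inside the half-strip. Since the embedding is proper, each end eventually avoids the short side too. So one end eventually stays in the half-strip. Along that end $x_1\to\infty$, and $x_2\to q$ by~\eqref{eqn:lines}.

Different pairs $(\theta,q)$ require different ends, so there are at most two such pairs. In particular, $\Sigma$ has at most two elements. If $\Sigma$ is not an antipodal pair, choose $\nu_0$ with $\nu_0\cdot\theta<0$ for all $\theta\in\Sigma$. Then $\nu_0\cdot y\to-\infty$ as $|y|\to\infty$ in $\Gamma$, so $\nu_0\cdot y$ attains its maximum on $\Gamma$.

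If $\Sigma=\{\theta,-\theta\}$, then $Q_\theta$ and $Q_{-\theta}$ are single points, and both equal $\{0\}$ by self-consistency. Hence $x_2\to0$ along both ends, and $|x_2|$ attains its maximum on $\Gamma$. In either case $\Gamma$ touches a supporting line.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}(ii)]
Let $y_0$ and $\nu_0$ be as in (i). Constants in this proof may depend on $\Gamma$, and $\eps$ is taken sufficiently small.

Near $y_0$, the curve is the graph of a function $p$ over the supporting line, with $y_0$ as origin and height measured along $\nu_0$. We have $p(0)=p'(0)=0$ and $p''(0)\le0$, so $p''(s)\le C|s|$. Let $\nu(y)$ be the continuous unit normal with $\nu(y_0)=\nu_0$. We claim that
\begin{equation}\label{eqn:long}
\nu(y)\cdot(z-y)\le C\ell^{-1}|z-y|^2\qquad\text{for }y\in\Gamma\cap B(y_0,3w),\ z\in\Gamma\,.
\end{equation}
If $|z-y|\le1/\ell$, both points lie on the graph, and~\eqref{eqn:long} follows from Taylor's formula. If $|z-y|>1/\ell$, the supporting line and $w=\ell^{-2}$ give
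\begin{align*}
\nu(y)\cdot(z-y)&\le|\nu(y)-\nu_0|\,|z-y|+\nu_0\cdot(y_0-y)\\
&\le Cw|z-y|+Cw^2\le C\ell^{-1}|z-y|^2\,.
\end{align*}
Since $|y+t\nu-z|^2-t^2=|z-y|^2-2t\,\nu\cdot(z-y)$, we deduce from~\eqref{eqn:long} that
\begin{equation}\label{eqn:outer}
y+t\nu(y)\in F_\Gamma(y)\qquad\text{for }0\le t\le c\ell\,,\ y\in\Gamma\cap B(y_0,3w)\,.
\end{equation}

We next choose $\Lambda$, independently of $\eps$. If $\Gamma$ lies in the supporting line, then~\eqref{eqn:outer} also holds with $-\nu$ in place of $\nu$, and we let $\Lambda$ be any compact subarc with $y_0$ in its interior. Otherwise, pick $z_0\in\Gamma$ with $\nu_0\cdot(z_0-y_0)<0$. There is $L$ such that, for $y\in\Gamma$ near $y_0$ and $t>L$, the point $y-t\nu(y)$ is closer to $z_0$ than to $y$. Let $\Lambda$ be a compact subarc, or the whole loop, containing $z_0$ and $\Gamma\cap B(y_0,2L+1)$. For $0\le t\le L$, any point of $\Gamma$ that is closer than $y$ to $y-t\nu(y)$ lies within $2L$ of $y$, and hence in $\Lambda$.

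In both cases $\Lambda\in\mathcal C^1_M$ for some $M$. For $y\in\Gamma\cap B(y_0,3w)$, the fibers $F_\Lambda(y)$ and $F_\Gamma(y)$ lie on the normal line, and we have shown that they agree within distance $c\ell$ of $y$. So for almost every $x$ with $|x|\le c\ell/2$, either $\pi_\Lambda(x)=\pi_\Gamma(x)$, or both projections lie outside $B(y_0,3w)$. For $y\in B(y_0,2w)$, the function $\chi((\cdot-y)/\eps)$ vanishes outside $B(y_0,3w)$. Comparing $S_h(\Lambda,y)$ with~\eqref{eqn:weak} for $\Gamma$, we find
\[
\Res_\eps(h;\Lambda,y_0)\le C\int_{|x|>c\ell/2}(1+|x|)\,\gamma\rd x\le Ce^{-c\ell^2}\le\eta\,.
\]

Finally, choose points $y_j$ of the graph in $B(y_0,w)$ with abscissas $3\eps$ apart. There are at least $cw/\eps\ge\eps^{-1}\ell^{-3}$ of them. Put $x_j=y_j+2R\,\nu(y_j)$. Since $R\to\infty$, these points lie in $K_\eps$ and satisfy (R1). Since $4R\le c\ell$, we have $y_j+4R\,\nu(y_j)\in F_\Lambda(y_j)$ by~\eqref{eqn:outer}. Lemma~\ref{lem:proj}(i) with $\tau=1/2$ now gives (R2).
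\end{proof}

\subsubsection*{Example 2: Non-existence due to fibers that reach the boundary}
Now $\Omega\subset\R^d$ is bounded and open, and $\rho_0$ lies between two positive constants on $\Omega$. Only a compact part of a manifold receives mass, so no analysis at infinity is needed, and all dimensions can be treated at once.

\begin{proposition}\label{prop:domain}
If $\|h\|<1/2$ and $\rho_h$ has a principal manifold of class $C^r$, then $h$ has a witness.
\end{proposition}

\begin{theorem}\label{thm:domain}
For generic $h$ with $\|h\|<1/2$, the density $(1+h)\rho_0$ has no principal manifold of class $C^{2k+2d+3}$, of any dimension $1\le m\le d-1$. In particular, there is a real-analytic, strongly log-concave density on the open unit ball of $\R^d$ with no principal manifold of class $C^{2d+7}$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:domain} and~\ref{prop:generic}. For the second claim, let $\rho_0$ be the restriction of $\gamma$ to the ball, and take $k=2$ and a generic $h\in\mathcal A$ of small norm.
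\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:domain}]
Let $\Gamma$ be the manifold and $m$ its dimension. The points of $\Gamma$ nearest to points of $\Omega$ lie in a compact subset of $\Gamma$. Cover this subset by finitely many images of closed cubes under $C^r$ parametrizations of $\Gamma$, and let $\Lambda\subset\Gamma$ be their union. Then $\Lambda\in\mathcal C^m_M$ for some $M$, and $\pi_\Lambda=\pi_\Gamma$ on $\Omega$. By~\eqref{eqn:weak}, $\Res_\eps(h;\Lambda,y_0)=0$ for any $y_0\in\Lambda$. It remains to check richness for small $\eps$.

Take a ball of radius $1/(2\ell)$ centered at a point of $\Omega$ at distance $3/(2\ell)$ from $\partial\Omega$. Let $A$ be the set of points of this ball that have a unique nearest point, satisfy~\eqref{eqn:orth}, and are at distance at least $\ell^{-d-1}$ from $\Lambda$. For $t\le1$, the $t$-neighborhood of $\Lambda$ has volume at most $Ct^{d-m}\le Ct$. Hence $A$ has volume at least $c\ell^{-d}$.

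Let $y_1,\dots,y_J$ be a maximal $3\eps$-separated subset of $\pi(A)$, and write $y_j=\pi(z_j)$ with $z_j\in A$. For each $z\in A$, the point $\pi(z)$ is within $3\eps$ of some $y_j$. The tangent space $T_y\Gamma$ is a Lipschitz function of $y\in\Lambda$. By~\eqref{eqn:orth}, the component of $z-y_j$ in $T_{y_j}\Gamma$ therefore has length at most $C\eps$. Also $|z-y_j|\le C$. So $A$ is covered by $J$ sets of volume at most $C\eps^m$, and
\[
J\ge c\,\eps^{-m}\ell^{-d}\ge\eps^{-m}\ell^{-d-1}\,.
\]

Put $x_j=z_j-\ell^{-2}(z_j-y_j)$. Then $|x_j-z_j|\le C\ell^{-2}$, so $x_j\in K_\eps$. Moreover $|x_j-y_j|\ge\ell^{-d-1}/2$, which gives (R1). Lemma~\ref{lem:proj}(i) with $\tau=\ell^{-2}$ gives (R2).
\end{proof}

\subsection{Non-existence is generic}\label{sec:generic}

It remains to prove the statement shared by the two examples. We use the following entropy bound~\cite{KT59}: a bounded subset of $C^r([0,1]^m)$ can be covered by $\exp(C\delta^{-m/r})$ balls of radius $\delta\le1$ in the supremum norm.

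\begin{proposition}\label{prop:generic}
In the setting of either example, a generic $h$ with $\|h\|<1/2$ has no witness.
\end{proposition}

\begin{proof}
Fix $m$ and $M\ge3$. With the convention $\inf\emptyset=\infty$, define
\begin{gather*}
\Psi_\eps(h)=\inf\big\{\Res_\eps(h;\Lambda,y_0):\ \Lambda\in\mathcal C^m_M,\ (\Lambda,y_0)\text{ is $\eps$-rich}\big\}\,,\\
\mathcal G^m_M=\bigcup_{0<\eps<1/M}\big\{h:\ \|h\|<1/2,\ \Psi_\eps(h)>\eta\big\}\,.
\end{gather*}
If $h$ has a witness of dimension $m$, then $h\notin\mathcal G^m_M$ for all large $M$. So it suffices to show that each $\mathcal G^m_M$ is open and dense. Openness follows from the bound $|S_h(\Lambda,y)-S_{h'}(\Lambda,y)|\le C\|h-h'\|$, which is uniform in $\Lambda\in\mathcal C^m_M$ and $y$.

To prove density, fix $h_0$ with $\|h_0\|<1/2$. Below, $\eps$ is sufficiently small in terms of $h_0$, $M$ and the fixed data, and all constants are uniform over $\mathcal C^m_M$.

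\smallskip
\emph{Step 1: a random perturbation.}
Fix a smooth function $b\ge0$ with compact support in $(0,1)^d$ and $\int b=1$. Let $\sigma=\eps\ell^{-4}$. For each $n\in\mathbb Z^d$ such that the cube $\sigma(n+[0,1]^d)$ meets $K_\eps$, put
\[
b_n(x)=\ell^{-2}\sigma^k\,b(x/\sigma-n)\,.
\]
There are finitely many such cubes, and they lie in $\Omega$. On them $e^{|x|^2}\le\ell$ and $\rho_0\ge1/\ell$; in Example~1 this holds because $R^2=o(\log\ell)$. Let $\xi_n$ be independent and uniform on $\{0,1\}$, and set
\[
f=\sum_n\xi_nb_n\,,\qquad h=h_0+f\,.
\]
The $b_n$ have disjoint supports, so $\|f\|\le C/\ell$. In particular $\|h\|<1/2$.

\smallskip
\emph{Step 2: a fixed rich pair is unlikely to have a small residual.}
Fix an $\eps$-rich pair $(\Lambda,y_0)$, together with its points $x_j,y_j$. We claim that
\begin{equation}\label{eqn:prob}
\mathbb P\big(|S_h(\Lambda,y_j)|\le3\eta\ \text{ for all }1\le j\le J\big)\le2^{-J}\,.
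\end{equation}
Let $n(j)$ index a cube containing $x_j$. This cube lies in $B(x_j,\eps\ell^{-3})$, so by (R2) it projects to within $\eps$ of $y_j$. By (R1), on this cube $\chi((\pi_\Lambda-y_i)/\eps)$ equals $1$ for $i=j$ and $0$ for $i\ne j$. In particular, the indices $n(j)$ are distinct.

Condition on all the variables $\xi_n$ other than $\xi_{n(1)},\dots,\xi_{n(J)}$. Then
\[
S_h(\Lambda,y_j)=a_j+\xi_{n(j)}s_j\,,\qquad s_j=\int v_\Lambda\,b_{n(j)}\,\rho_0\rd x\,,
\]
where the vectors $a_j$ are fixed. On the cube $n(j)$ we have $|v_\Lambda-(x_j-y_j)|\le2\eps$. Hence
\[
|s_j|\ge(\ell^{-d-2}-2\eps)\,\ell^{-3}\sigma^{k+d}>6\eta\,.
\]
So at most one of the two values of $\xi_{n(j)}$ gives $|S_h(\Lambda,y_j)|\le3\eta$. This proves~\eqref{eqn:prob}.

\smallskip
\emph{Step 3: there are few pairs.}
Let $\delta=\eps^{r-1/2}$. By the entropy bound, the $\eps$-rich pairs with $\Lambda\in\mathcal C^m_M$ can be split into at most $\exp(C\delta^{-m/r})$ classes, so that any two pairs $(\Lambda,y_0)$ and $(\Lambda',y_0')$ in one class satisfy
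\[
\dist_{\mathrm{Hausdorff}}(\Lambda,\Lambda')\le\delta\,,\qquad|y_0-y_0'|\le\delta\,.
\]
Richness does not involve $h$, so the classes are not random. For two pairs in one class and any $y$, Lemma~\ref{lem:proj}(ii) and the Cauchy--Schwarz inequality give
\begin{align*}
|S_h(\Lambda,y)-S_h(\Lambda',y)|&\le\frac C\eps\int(1+|x|)\,|\pi_\Lambda-\pi_{\Lambda'}|\,\gamma\rd x\\
&\le C\eps^{-1}\delta^{1/2}=C\eps^{k+d+1/4}\le\eta\,.
\end{align*}

Choose one representative in each class, together with its points $x_j,y_j$. Suppose that $\Psi_\eps(h)\le\eta$. Then some rich pair $(\Lambda',y_0')$ has residual at most $2\eta$. Let $(\Lambda,y_0)$ be the representative of its class. Its points $y_j$ lie in $B(y_0,w)\subset B(y_0',2w)$, so $|S_h(\Lambda,y_j)|\le3\eta$ for all $j$. By~\eqref{eqn:prob} and a union bound,
\[
\mathbb P\big(\Psi_\eps(h)\le\eta\big)\le\exp\Big(C\eps^{-m+\frac m{2r}}-\eps^{-m}\ell^{-d-1}\log2\Big)<1\,.
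\]
For every small $\eps$ we can therefore fix $f$ with $\|f\|\le C/\ell$ and $\Psi_\eps(h_0+f)>\eta$. This proves density in $\mathcal B$.

\smallskip
\emph{Step 4: analytic perturbations.}
Now let $h_0\in\mathcal A$, and let $Z\subset\Omega_{\mathbb C}$ be compact. As $\eps\to0$, the support of $f$ moves to infinity in Example~1 and to $\partial\Omega$ in Example~2. So for small $\eps$ there is $c>0$ with
\[
|\operatorname{Re}z-x|\ge|\operatorname{Im}z|+c\qquad\text{for all }z\in Z,\ x\in\operatorname{supp}f\,.
\]
Fix such an $\eps$, and let $f_t$ be the convolution of $f$ with the Gaussian of covariance $tI$. This is an entire function, and for $z\in Z$
\begin{align*}
|f_t(z)|&\le(2\pi t)^{-d/2}\int f(x)\exp\Big(-\frac{|\operatorname{Re}z-x|^2-|\operatorname{Im}z|^2}{2t}\Big)\rd x\\
&\le(2\pi t)^{-d/2}e^{-c^2/(2t)}\int f\,.
\end{align*}
Thus $f_t\to0$ uniformly on $Z$ as $t\to0$. Since $f$ is smooth and compactly supported, we also have $\|f_t-f\|\to0$.

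For small $t$, it follows that $h_0+f_t\in\mathcal A\cap\mathcal G^m_M$, that $\|f_t\|\le C/\ell$, and that $\sup_Z|f_t|$ is as small as we like. As $Z$ is arbitrary and $\eps$ can be taken arbitrarily small, this proves density in $\mathcal A$.
\end{proof}

The proposition explains why analyticity does not help. Control of finitely many derivatives, which is all that log-concavity requires, leaves room for fine oscillations in the outskirts of the distribution, and the fibers carry these oscillations back to a compact part of the curve.

The argument concerns the smooth curves of~\cite{HS89}. It does not exclude self-consistent curves of low regularity, such as $C^2$, and we have not tried to optimize $r$. It also gives no uniform bound on the derivatives of the density beyond order $k$, and it does not cover densities that are positive on all of $\R^d$ when $d\ge3$.

\begin{thebibliography}{99}

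\bibitem{BBGS21}
R.~Beinert, A.~B\"erd\"ellima, M.~Gr\"af, and G.~Steidl.
On the dynamical system of principal curves in $\mathbb R^d$.
arXiv:2108.00227, 2021.

\bibitem{CCM10}
F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot.
Boundary measures for geometric inference.
\emph{Found. Comput. Math.}, 10:221--240, 2010.

\bibitem{DF20}
S.~Delattre and A.~Fischer.
On principal curves with a length constraint.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:2108--2140, 2020.

\bibitem{DS96a}
T.~Duchamp and W.~Stuetzle.
Extremal properties of principal curves in the plane.
\emph{Ann. Statist.}, 24:1511--1520, 1996.

\bibitem{DS96b}
T.~Duchamp and W.~Stuetzle.
Geometric properties of principal curves in the plane.
In \emph{Robust Statistics, Data Analysis, and Computer Intensive Methods}, Lecture Notes in Statistics 109, pages 135--152. Springer, 1996.

\bibitem{F59}
H.~Federer.
Curvature measures.
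\emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{GL00}
S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem{HS89}
T.~Hastie and W.~Stuetzle.
Principal curves.
\emph{J. Amer. Statist. Assoc.}, 84:502--516, 1989.

\bibitem{KKLZ00}
B.~K\'egl, A.~Krzy\.zak, T.~Linder, and K.~Zeger.
Learning and design of principal curves.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 22:281--297, 2000.

\bibitem{K83}
J.~C. Kieffer.
Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function.
\emph{IEEE Trans. Inform. Theory}, 29:42--47, 1983.

\bibitem{KT59}
A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{MP26}
K.~Meng and C.~Perez.
Principal manifold estimation with Riemannian templates.
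arXiv:2604.04272, 2026.

\bibitem{OE11}
U.~Ozertem and D.~Erdogmus.
Locally defined principal curves and surfaces.
\emph{J. Mach. Learn. Res.}, 12:1249--1286, 2011.

\bibitem{TF96}
T.~Tarpey and B.~Flury.
Self-consistency: a fundamental concept in statistics.
\emph{Statist. Sci.}, 11:229--243, 1996.

\bibitem{T92}
R.~Tibshirani.
Principal curves revisited.
\emph{Stat. Comput.}, 2:183--190, 1992.

\bibitem{V54}
A.~G. Vitushkin.
On Hilbert's thirteenth problem.
\emph{Dokl. Akad. Nauk SSSR}, 95:701--704, 1954.

\bibitem{WAKKS25}
A.~Warren, A.~Afanassiev, F.~Kobayashi, Y.-H. Kim, and G.~Schiebinger.
Principal curves in metric spaces and the space of probability measures.
arXiv:2505.04168, 2025.

\end{thebibliography}

\end{document}
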